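# The Sample Cost of Auto-Encoding Knockoff Generators for FDR Controlled Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zheng (2018) generate Model-X knockoffs by encoding the covariates into a latent variable that makes them independent, and then decoding. We quantify how much any other generator can improve on this scheme. We consider exact generators that act row by row and are chosen without knowing the response model.

Suppose some Knockoff+ filter finds on average $m$ of the $s$ true variables from $n$ rows. For every covariate distribution, an auto-encoding filter with $O(ns/m)$ rows finds the same variables, up to any fixed fraction, once $m$ exceeds a constant. Its feature statistic takes exponential time. At constant power the scheme therefore costs only a constant factor in sample size.

The factor $s/m$ is optimal for finding the same variables, even with independent binary covariates. A second example gives a polynomial gap when only the number of discoveries counts. A general filter makes any prescribed number of discoveries from $O(s^{1/4}\log^2 s)$ rows, while auto-encoding filters need $\Omega(\sqrt s)$ rows to exceed a constant that depends only on the FDR level.

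## 1 Introduction

The Model-X framework (Barber and Candès, 2015; Candès et al., 2018) turns almost any learning method into a variable selection procedure that controls the false discovery rate (FDR). The user must supply a knockoff generator. Every valid generator controls the FDR, but the choice determines how much data is needed to find anything. Before restricting attention to a convenient class of generators, one would like to know what the restriction costs.

The data are i.i.d. rows $(X,Y)$, where $X\in\mathbb R^p$ has a known law. A *response model* is a law of $Y$ given $X$. It depends on $X$ only through $X_S$, where $S$ is the set of true variables, and we write $s=|S|$. Bold letters denote data matrices.

**Definition 1.1.** A *generator* is a Markov kernel that draws $\tilde X$ from $X$ so that swapping $X_j$ with $\tilde X_j$, for any $j$, preserves the law of $(X,\tilde X)$. It is applied independently to each row and does not see $Y$. A generator is *auto-encoding* if it draws $Z$ given $X$ and then draws $\tilde X$ from the law of $X$ given $Z$, for some $Z$ that makes $X_1,\dots,X_p$ conditionally independent.

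The auto-encoding generators are those of Theorem 2.1 of Liu and Zheng (2018), with an exact encoder and decoder and no limit on the size of $Z$.

A *filter* consists of a generator and a feature statistic $W=w([\mathbf X,\tilde{\mathbf X}],\mathbf Y)\in\mathbb R^p$ with the flip-sign property: swapping the $j$th pair of columns negates $W_j$ and leaves the other entries alone. The statistic may be randomized, in which case this property is required in law. We fix $q\in(0,1)$ and always select by the Knockoff+ rule
$$\hat S=\{j:W_j\ge\tau\},\qquad \tau=\min\big\{t:\ 1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\}\big\}.\tag{1}$$
Here $t$ ranges over the nonzero $|W_j|$, and $\min\emptyset=\infty$.

**Proposition 1 (Candès et al., 2018).** *For every filter and response model, the law of $W$ is invariant under sign changes outside $S$, and $\hat S$ has FDR at most $q$.*

We compare an arbitrary *reference* filter $\hat S$ on $n$ rows with an auto-encoding filter $\hat S'$ on $N$ rows. Define
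$$m=E|\hat S\cap S|,\qquad \mathrm{Sh}=\sum_{j\in S}\big(P(j\in\hat S)-P(j\in\hat S')\big)_+ .$$
The power of the reference is $m/s$. The *shortfall* $\mathrm{Sh}$ bounds the loss in expected discoveries on every subset of $S$.

Latent variables were also used to build knockoffs by Gimenez et al. (2019) and Berti et al. (2023). The closest work is Dreassi et al. (2024), who characterize the auto-encoding knockoffs as those that extend to a suitably exchangeable infinite sequence. Bates et al. (2021) characterize all knockoffs. These results describe the two classes but do not compare their attainable power. Spector and Janson (2022) show that particular generators can be powerless, Li and Fithian (2021) give limits for fixed-X knockoffs, and Spector and Fithian (2022) optimize the statistic for a given generator. We know of no earlier sample size comparison between the two classes.

Second moments suggest that the cost should be a factor of two. For $X\sim\mathcal N(0,\Sigma)$, Gaussian knockoffs have cross-covariance $\Sigma-D$ with diagonal $D\preceq2\Sigma$, and a Gaussian latent variable gives any $D\preceq\Sigma$ (Berti et al., 2023, Example 14). In this paper we show that the worst-case cost of a small relative shortfall is instead of order $s/m$, once $m$ exceeds a constant. Section 2 proves the upper bound. Section 3 proves the matching lower bound, and a polynomial lower bound for the number of discoveries.

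## 2 A Universal Knockoff Generator With Latent Pairs

Fix a reference filter on $n$ rows, and let $X^\circ$ be the knockoff that it draws from $X$. Call $\prod_j\{X_j,X_j^\circ\}$ the *box* of the row. Swaps preserve the law of $(X,X^\circ)$ and act transitively on the vertices of the box. Hence $X$ is uniform on the box, given the box. For a vertex $x$, write $\bar x$ for the opposite vertex, so that $X^\circ=\bar X$.

Toss a fair coin for each row, and define $Z$ as follows.

- On heads the row is *open*, and $Z$ records the coin and $(X,X^\circ)$.
- On tails the row is *closed*, and $Z$ records the coin and the box.

In both cases the coordinates of $X$ are independent given $Z$. The resulting auto-encoding knockoff $\tilde X$ equals $X$ on open rows, as in the data recycling of Barber and Candès (2019). On closed rows it is a fresh uniform vertex of the box.

A feature statistic may use $Z$. Indeed, the law of $(Z,X,\tilde X)$ is swap invariant, so the law of $Z$ given $(X,\tilde X)$ has a swap invariant version. Also $Z$ is independent of $Y$ given $(X,\tilde X)$. The statistic can therefore redraw $Z$ without changing any joint law.

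The difficulty is that the statistic does not know which column of each pair is real. Algorithm 1 tries every possibility, and favors those under which the reference behaves as it does on the open rows. We summarize a run of the reference by its *vote*
$$v_j=\operatorname{sign}(W_j)\,\mathbf 1\{|W_j|\ge\tau\},\qquad j=1,\dots,p.$$

**Algorithm 1.** The inputs are $\varepsilon\in(0,1]$, an integer $B\ge1$, and $N=4Bn$ rows. Put $h=1/(\varepsilon B)$.

1. Form $B$ batches of $n$ open rows and $B$ batches of $n$ closed rows, taking rows in order. If this is impossible, return $W'=0$.
2. Run the reference on $([\mathbf X,\mathbf X^\circ],\mathbf Y)$ in each open batch. Let $f_j^\pm$ be the fraction of these batches with $v_j=\pm1$, and put
$$\delta_j=f_j^+-f_j^-,\qquad a_j=(\delta_j-h)_+,\qquad \ell_j=\min(f_j^+,f_j^-).$$
3. For each $A\subseteq\{1,\dots,p\}$, let $\mathbf X^A$ take its columns in $A$ from $\tilde{\mathbf X}$ and the rest from $\mathbf X$. Run the reference on $([\mathbf X^A,\overline{\mathbf X^A}],\mathbf Y)$ in each closed batch $b$. Call the votes $v^b(A)$ and their average $u(A)$, and put
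$$c(A)=\sum_j\big(\delta_j-h-u_j(A)\big)_++\frac{\varepsilon}{B}\sum_b\|v^b(A)\|_1 .$$
4. Draw $\hat A$ with probability proportional to $\exp\{-\varepsilon Bc(A)\}$.
5. Independently for each $j$, set $W_j'$ as follows.
   - With probability $a_j$, set $W'_j=2$ if $j\notin\hat A$ and $W'_j=-2$ if $j\in\hat A$.
   - With probability $2\ell_j$, set $W'_j=\pm1/j$ with a fair sign.
   - Otherwise set $W'_j=0$.

Step 5 is well defined because $a_j+2\ell_j\le f_j^++f_j^-\le1$. The use of selection frequencies follows Ren et al. (2023), and Step 4 is the exponential weighting of PAC-Bayesian theory (Catoni, 2007).

**Theorem 2.1.** *For every law of $X$ and every reference filter, Algorithm 1 defines an auto-encoding filter on $4Bn$ rows. In every response model, its FDR is at most $q$ and*
$$\mathrm{Sh}\le C_q\Big(\varepsilon m+\frac{1+s/B}{\varepsilon}\Big),$$
*where $C_q$ depends only on $q$.*

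The proof uses two lemmas. The first is a martingale bound of the kind used by Katsevich and Ramdas (2020).

**Lemma 2.2.** *If the law of $W$ is invariant under sign changes in a fixed set $D$, then for every $\lambda>0$,*
$$E\exp\Big\{\lambda\sum_{j\in D}v_j-\lambda^2\|v\|_1\Big\}\le2 .$$

**Proof:** Condition on $|W|$, and list the nonzero $W_j$, $j\in D$, by decreasing magnitude. Their signs $e_1,e_2,\dots$ are independent and fair, so $Q_k=\exp\{2\lambda\sum_{l\le k}e_l-2\lambda^2k\}$ is a supermartingale. The indices with $v_j\ne0$ form an initial segment of the list, of length at most $\|v\|_1$. The exponential in the lemma is therefore at most $\sup_kQ_k^{1/2}$. By Ville's inequality, this has mean at most $1+\int_1^\infty t^{-2}dt=2$. ∎

Write
$$\bar m=E|\hat S|,\qquad \Gamma=\varepsilon\bar m+(1+s/B)/\varepsilon .$$
By (1), $E\|v\|_1\le2\bar m$. Each of $1$, $2\sqrt{\bar m}$, $hs$ and $s/B$ is at most $\Gamma$. Until the last step of the proof of Theorem 2.1, we condition on coins for which Step 1 succeeds.

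**Lemma 2.3.** *With $a(A)=\sum_{j\in A}a_j$, we have $E\,a(\hat A)\le3\Gamma$.*

**Proof:** First fix any $A$, and condition on the open batches and their votes. Given the boxes, the closed rows of $\tilde{\mathbf X}$ are uniform and independent of $(\mathbf X,\mathbf Y)$. Replacing a column $j\in A$ of $\tilde{\mathbf X}$ by its opposite therefore preserves the joint law. This operation swaps the $j$th pair of $[\mathbf X^A,\overline{\mathbf X^A}]$. So Lemma 2.2 applies in each closed batch with $D=\{j\in A:a_j>0\}$.

For $j\in D$ we have $(\delta_j-h-u_j(A))_+\ge a_j-u_j(A)$, and hence
$$\varepsilon B\{a(A)-c(A)\}\le\sum_b\Big(\varepsilon\sum_{j\in D}v_j^b(A)-\varepsilon^2\|v^b(A)\|_1\Big).$$
The batches are independent, so
$$E\exp\big[\varepsilon B\{a(A)-c(A)\}\big]\le2^B.\tag{2}$$

Next suppose that $A\cap S=\emptyset$. Then $([\mathbf X^A,\overline{\mathbf X^A}],\mathbf Y)$ has the same law as $([\mathbf X,\mathbf X^\circ],\mathbf Y)$. Thus $\delta_j-u_j(A)$ has mean zero and variance at most $2E|v_j|/B$. The inequality $(z-h)_+\le z^2/(4h)$ gives
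$$E\,c(A)\le\frac{4\bar m}{4hB}+2\varepsilon\bar m=3\varepsilon\bar m.\tag{3}$$

Finally, Jensen's inequality for the draw of $\hat A$ gives
$$\varepsilon B\,E\,a(\hat A)\le E\log\sum_Ae^{\varepsilon B\{a(A)-c(A)\}}-E\log\sum_Ae^{-\varepsilon Bc(A)}.$$
By (2), the first expectation is at most $(p+B)\log2$. In the second sum, keep only the $2^{p-s}$ sets disjoint from $S$. By Jensen's inequality and (3), the second expectation is at least $(p-s)\log2-3\varepsilon^2B\bar m$. Therefore $E\,a(\hat A)\le(1+s/B)(\log 2)/\varepsilon+3\varepsilon\bar m$. ∎

**Proof of Theorem 2.1:**

*Validity.* Swapping a set $I$ of column pairs leaves Steps 1 and 2 unchanged and replaces $\mathbf X^A$ by $\mathbf X^{A\triangle I}$. In law, it replaces $\hat A$ by $\hat A\triangle I$, and so negates $W'_j$ for $j\in I$. Proposition 1 now gives FDR control.

*Positive statistics.* We have $a_j+\ell_j\ge f_j^+-h$ and $Ef_j^+=P(j\in\hat S)$. Therefore
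$$P(W_j'>0)\ge P(j\in\hat S)-h-E\big[a_j\mathbf 1\{j\in\hat A\}\big].$$
Let $R$ count the indices with $W_j'>0$ that are not selected. Summing over $S$ and using Lemma 2.3, the conditional shortfall is at most $4\Gamma+ER$.

*The threshold.* Let $U_\pm$ count the entries of $W'$ equal to $\pm2$, and let $L$ count the other nonzero entries. Let $H$ be the largest absolute partial sum of the signs of those $L$ entries, taken in increasing order of $j$. Put
$$G=1+U_-+H,\qquad \Delta=\big((1-q)L/2-qU_++G\big)_+ .$$
Consider the threshold that admits the entries $\pm2$ and the first $k$ of the others, where $0\le k\le L$. It admits at least $U_++(k-H)/2$ positive entries and at most $U_-+(k+H)/2$ negative ones. So it satisfies the inequality in (1) whenever $(1-q)k/2\le qU_+-G$.

If $qU_+\ge G$, the largest such $k$ shows that $R\le1+2\Delta/(1-q)$. Otherwise $U_+<G/q$, $L\le2\Delta/(1-q)$ and $R\le U_++L$. In both cases,
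$$R\le G/q+2\Delta/(1-q).\tag{4}$$

Lemma 2.3 gives $EU_-\le3\Gamma$. Doob's inequality gives $EH\le2\sqrt{EL}\le2\sqrt{2\bar m}\le2\Gamma$. Hence $EG\le6\Gamma$.

To bound $\Delta$, put $T=(1-q)L/2-q(U_++U_-)$, so that $\Delta\le T_++U_-+G$. Given Step 2, $T$ is a sum of independent terms with total variance at most $\sum_j(f_j^++f_j^-)$. Its expected absolute deviation from its conditional mean is thus at most $\sqrt{2\bar m}\le\Gamma$.

That conditional mean is $(1-q)\sum_j\ell_j-q\sum_ja_j$. Rule (1) implies $\sum_jf_j^-\le q\sum_jf_j^+$, so
$$(1-q)\sum_j\ell_j\le(1-q)\sum_jf_j^-\le q\sum_j\delta_j\le q\Big(\sum_ja_j+hs+\sum_{j\notin S}\delta_j\Big).$$
The conditional mean is therefore at most $hs+(\sum_{j\notin S}\delta_j)_+$. Lemma 2.2 with $D=S^c$ and $\lambda=\varepsilon$, together with $z_+\le e^{z-1}$, gives
$$E\Big(\sum_{j\notin S}\delta_j\Big)_+\le E\Big(\sum_{j\notin S}v_j\Big)_+\le\frac1\varepsilon+2\varepsilon\bar m .$$
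Since $hs+1/\varepsilon+2\varepsilon\bar m\le2\Gamma$, we get $ET_+\le3\Gamma$ and $E\Delta\le12\Gamma$. By (4), $ER\le24\Gamma/\{q(1-q)\}$.

*Conclusion.* By Chebyshev's inequality, Step 1 fails with probability at most $1/B$. This adds at most $s/B\le\Gamma$ to the shortfall, so
$$\mathrm{Sh}\le\frac{26\,\Gamma}{q(1-q)}.$$
It remains to replace $\bar m$ by $m$. Rule (1) gives $|\hat S|\le|\hat S\cap S|+q|\hat S|+\sum_{j\notin S}v_j$. By Lemma 2.2 and Jensen's inequality, the last sum has mean at most $(\log2)/\lambda+2\lambda\bar m$. Taking $\lambda=(1-q)/4$ yields $\bar m\le6(m+1)/(1-q)^2$. Since $\varepsilon\le1/\varepsilon$, the theorem follows. ∎

Two choices of $B$ give the following.

**Corollary 2.4.**

(a) *With $4\lceil\varepsilon^{-2}\rceil n$ rows, a single auto-encoding filter loses at most $C_q\{2\varepsilon+1/(\varepsilon s)\}$ in power against the reference, in every response model with $s\ge1$.*

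(b) *In every response model with $m\ge\varepsilon^{-2}$ and $B\ge\varepsilon^{-2}s/m$, we have $\mathrm{Sh}\le3C_q\varepsilon m$.*

## 3 Lower Bounds

In both settings below, $X$ is uniform on $\{\pm1\}^p$, with any $p\ge s$. The reference uses the generator $\tilde X=-X$. Its statistics are written in terms of $X$, and should be read as functions of $(X-\tilde X)/2$ so that the flip-sign property holds for all inputs.

Each setting is a finite family of response models, and $Y$ includes the index of the model. Thus the feature statistics on both sides know the model, and the generators do not.

We use two facts about an arbitrary auto-encoding filter on $N$ rows.

**Masks.** Let $M_i=\{j:X_{ij}\ne\tilde X_{ij}\}$ be the *mask* of row $i$. Given the latent variables $\mathbf Z$, the events $\{j\in M_i\}$ are independent. Each has probability of the form $2t(1-t)$, so
$$P(j\in M_i\mid\mathbf Z)\le1/2.\tag{5}$$

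**Guessing signs.** We view the filter as a guessing game, as in Spector and Fithian (2022). Draw $\sigma$ uniformly from $\{\pm1\}^p$, and swap the column pairs with $\sigma_j=-1$ to get $[\mathbf X^*,\tilde{\mathbf X}^*]$. Let $W^*$ be the statistic computed from the swapped data. By the flip-sign property we may take $W'_j=\sigma_jW_j^*$.

By swap invariance, $(\mathbf Z,\mathbf X^*,\tilde{\mathbf X}^*)$ is independent of $\sigma$. Given $\mathcal D=(\mathbf Z,\mathbf X^*,\tilde{\mathbf X}^*,\mathbf Y,W^*)$, the posterior of $\sigma$ is therefore proportional to
$$\prod_iP\big(Y_i\mid X_i(\sigma)\big),\qquad X_{ij}(\sigma)=X^*_{ij}\,\sigma_j^{\mathbf 1\{j\in M_i\}}.\tag{6}$$
The magnitudes $|W'_j|$ are determined by $\mathcal D$, and $W_j'>0$ exactly when $\sigma_j=\operatorname{sign}W_j^*$.

**Setting 1.** Index $s=rd$ of the variables by $(a,k)$, with $a\le r$ and $k\le d$. There are $r$ models, indexed by $J\le r$. In model $J$, each row draws a fair label $e\in\{0,1\}$ and reports
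$$Y=(J,e,y_1,\dots,y_d),\qquad y_k=X_{(J,k)}^{\,e}\prod_{a\le r}X_{(a,k)} .$$

**Theorem 3.1.** *Let $d\ge1/q$. In Setting 1 there is a reference filter on $n=8$ rows with $0.99d\le m\le d$ in every model. Against it, every auto-encoding filter on $N\le r/8$ rows has $\mathrm{Sh}>m/3$ in at least one model.*

**Proof:** If both labels occur, the reference takes the first row $i$ with label 0 and the first row $i'$ with label 1, and sets
$$W_{(J,k)}=\Big(y_{ik}\prod_aX_{i,(a,k)}\Big)\Big(y_{i'k}\prod_{a\ne J}X_{i',(a,k)}\Big).$$
All other entries are zero, and $W=0$ if a label is missing. Column $(J,k)$ appears once in this product, and every other column appears twice or not at all. So the flip-sign property holds. On the actual data $W_{(J,k)}=1$. Hence exactly the $d$ variables $(J,k)$ are selected, with probability $127/128$.

Now take an auto-encoding filter and fix $k$. Write $\sigma_{(a,k)}=(-1)^{z_a}$. Let $c_a\in\mathbb F_2^N$ have entries $\mathbf 1\{(a,k)\in M_i\}$, and let $V_J=\operatorname{span}\{c_a:a\ne J\}$.

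By (6), the posterior of $z$ in model $J$ is uniform on the solutions of a linear system over $\mathbb F_2$. The columns of this system are $c_a$ for $a\ne J$, and a vector $c_J'$ obtained from $c_J$ by zeroing the rows with label 1. If $c_J'\in V_J$, the system has a kernel vector with $z_J=1$, so $\sigma_{(J,k)}$ is fair given $\mathcal D$. Thus
$$P_J\big(W'_{(J,k)}>0\big)\le\tfrac12+\tfrac12P(c_J'\notin V_J).$$

By (5), given $\mathbf Z$ and the other columns, we can generate $c_J$ in two steps. First draw a set $I$ of rows, including each row independently with twice its masking probability. Then draw $c_J$ uniformly from $\mathbb F_2^I$. If $\mathbb F_2^I\subseteq V_J$, then $c_J'\in V_J$. If not, then $c_J\notin V_J$ with conditional probability at least $1/2$. It follows that
$$P(c_J'\notin V_J)\le2P(c_J\notin V_J).$$

The law of the masks is the same in all models. The vectors $c_J$ with $c_J\notin V_J$ are linearly independent, so there are at most $N$ of them. Therefore
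$$\frac1r\sum_JP_J\big((J,k)\in\hat S'\big)\le\frac12+\frac Nr\le\frac58 .$$
Summing over $k$, some model has $\mathrm{Sh}\ge(127/128-5/8)d>m/3$. ∎

A shortfall of at most $m/3$ thus requires $N/n>r/64\ge s/(65m)$. For large $d$, this matches Corollary 2.4(b) up to a constant depending on $q$.

In Setting 1, an auto-encoding filter can still discover other true variables. The next setting removes that possibility by making the other true variables very weak.

**Setting 2.** Let $F\ge3$ and $s=d+F^2$, and put
$$\gamma=\frac1{1+q}-\frac12,\qquad \beta=\frac{\gamma^2}{3\log F}.$$
A model $\theta$ consists of $d$ *targets* $t_1,\dots,t_d$ and $F$ *groups* $T_1,\dots,T_F$ of $F$ variables each, all disjoint. Write $\chi_T(x)=\prod_{j\in T}x_j$ and $X_{t_0}=1$. Each row draws independent uniform labels $g\in\{1,\dots,F\}$ and $k\in\{0,\dots,d\}$. It reports $Y=(\theta,g,k,y)$, where $y\in\{\pm1\}$ and
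$$E[y\mid X,g,k]=\beta\,\chi_{T_g}(X)\,X_{t_k}.$$

**Theorem 3.2.** *There is a constant $k_q$, depending only on $q$, such that the following holds in Setting 2 for each fixed $d\ge1/q$ and all large $F$.*

(a) *A filter on $n\le C_{q,d}\,s^{1/4}\log^2s$ rows selects all $d$ targets with probability at least $0.9$, in every model.*

(b) *Every auto-encoding filter on $N\le F/100$ rows selects fewer than $k_q$ variables with probability at least $0.9$, in at least one model.*

Here $F\sim\sqrt s$, and $d$ can be taken much larger than $k_q$. Up to logarithms, auto-encoding then at least squares the number of rows required.

**Proof:** (a) Take $n=\lceil C\sqrt F/\beta^2\rceil$ and fix $k\ge1$. For each group $g$ that has rows with both labels $(g,0)$ and $(g,k)$, take the first such rows $i$ and $i'$, and form
$$y_i\,\chi_{T_g}(X_i)\cdot y_{i'}\,\chi_{T_g}(X_{i'})\,X_{i',t_k}.$$
Let $W_{t_k}$ be the sum of these products, and let $W$ vanish off the targets. Column $t_k$ appears once in each product, and every other column appears twice or not at all. So the flip-sign property holds. Given the labels, the products in $W_{t_k}$ are independent signs with mean $\beta^2$.

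Let $H_k$ be the number of products. Since $n=o(F)$,
$$EH_k\sim\frac{n^2}{(d+1)^2F}\sim\frac{C^2}{(d+1)^2\beta^4}\to\infty.$$
Increasing functions of disjoint sets of multinomial counts are negatively correlated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}H_k\le EH_k$. The inequalities of Chebyshev and Hoeffding then give
$$P(W_{t_k}\le0)\le\exp\{-C^2/(4(d+1)^2)\}+o(1).$$
For $C$ large in terms of $d$, all $d$ statistics are positive with probability at least $0.9$. They are then all selected, because $d\ge1/q$.

(b) Draw $\theta$ uniformly. It suffices to prove the bound on average over $\theta$. Identify sets of variables with vectors over $\mathbb F_2$, and call row $i$ *active* if $k_i\ne0$ and $t_{k_i}\in M_i$. Let $\mathcal E$ be the event that both of the following hold.

- No group has more than $\log F$ rows.
- For every active row $i$, the vector $M_i\cap T_{g_i}$ lies outside the span of the vectors $M_{i'}\cap T_{g_i}$ of the other rows of its group.

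This event is determined by $\mathcal D$.

*The event $\mathcal E$ is likely.* The first condition fails with probability at most $F(N/F)^{\lceil\log F\rceil}\le0.02$.

For the second, fix a row $i$ with $k_i\ne0$, and let $o_i$ count the other rows of its group. Condition on $\theta$, $\mathbf Z$, all labels and the other masks. The span has at most $2^{o_i}$ elements. The vector $M_i\cap T_{g_i}$ is independent of the event $\{t_{k_i}\in M_i\}$, and by (5) no value of it is more likely than $\emptyset$. So row $i$ violates the condition with conditional probability at most
$$2^{o_i}\,P\big(M_i\cap(T_{g_i}\cup\{t_{k_i}\})=\{t_{k_i}\}\ \big|\ \theta,Z_i,g_i,k_i\big).$$
The two factors are independent. The first has mean $(1+1/F)^{N-1}\le2$. The second has mean at most $1/(F+1)$, because given $M_i$ and the set $T_{g_i}\cup\{t_{k_i}\}$, the target is uniform on that set. A union bound over rows gives
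$$P(\mathcal E^c)\le0.02+\frac{2N}{F+1}\le0.04 .$$

*On $\mathcal E$, signs cannot be guessed.* By (6), the posterior of $\sigma$ is proportional to
$$\prod_i\big(1+\beta\eta_i\,\chi_{E_i}(\sigma)\big),$$
where the signs $\eta_i$ are determined by $\mathcal D$. Here $E_i=M_i\cap T_{g_i}$, with $t_{k_i}$ added if row $i$ is active.

Fix a set $I$ of $l$ variables. Delete the factors of all rows whose group meets $I$, and let $\nu$ be the resulting law of $\sigma$. We claim that $\sigma_I$ is uniform under $\nu$.

Expanding the product shows that $E_\nu\chi_{I'}=0$ unless $I'$ is a sum of some of the remaining $E_i$. Suppose a nonempty $I'\subseteq I$ were such a sum. The remaining groups avoid $I$, so the vectors $M_i\cap T_{g_i}$ in the sum must cancel within each group, and $I'$ must consist of targets. The sum then includes an active row, which contradicts $\mathcal E$. This proves the claim.

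At most $l\log F$ factors were deleted. For every sign pattern $x$, we therefore have on $\mathcal E$
$$P(\sigma_I=x\mid\mathcal D)\le2^{-l}\Big(\frac{1+\beta}{1-\beta}\Big)^{l\log F}\le2^{-l}e^{3\beta l\log F}=2^{-l}e^{\gamma^2l}.\tag{7}$$

*Few selections.* Order the variables by decreasing $|W_j'|$, breaking ties by index. This order is determined by $\mathcal D$. If $|\hat S'|\ge k_q$, then by (1) there is an $l\ge k_q$ such that at least $(1/2+\gamma)l$ of the first $l$ statistics are positive.

For uniform signs and a given $l$, Hoeffding's inequality bounds the probability of this by $e^{-2\gamma^2l}$. By (7), its posterior probability on $\mathcal E$ is at most $e^{-\gamma^2l}$. Choose $k_q$ so that $\sum_{l\ge k_q}e^{-\gamma^2l}\le0.06$. Then $P(|\hat S'|\ge k_q)\le0.1$. ∎

## 4 Discussion and Future Directions

When there are many true variables and a fixed fraction of them can be found, the construction of Liu and Zheng is universal. With a constant factor more rows, it matches any row-wise generator up to a small loss in power. At low power the cost can be polynomial. The reason is that a general generator can change many coordinates together, so that a high-order interaction changes only by a sign common to all rows. A decoder changes coordinates independently given $Z$, and loses this cancellation.

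Theorem 2.1 concerns statistical cost only. Its encoder calls the reference generator, and its statistic examines $2^p$ sets. We do not show that a trained variational autoencoder attains the bound, or that a polynomial-time statistic does. The lower bounds use high-order interactions and a generator that is not tailored to the response model, so they make no claim about additive models.

The order $s/m$ is sharp for recovering the variables that the reference finds. For matching only the number of discoveries, with $m$ a large constant, our results place the worst-case factor between order $s^{1/4}/\log^2s$ and order $s$. We leave the exact exponent open.
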